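\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}

\noindent{\large\textbf{On the Skitovich--Darmois theorem for any number of random}}

\noindent{\large\textbf{variables on locally compact Abelian groups containing tori}}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} Let $X$ be a second countable locally compact Abelian group. We consider two linear forms $L_1$, $L_2$ in $n$ independent $X$-valued random variables with non-vanishing characteristic functions, the coefficients being topological automorphisms of $X$. If $X$ contains the circle group $\mathbb{T}$ but not $\mathbb{T}^2$, we describe, for every $n$ and all coefficients, the distributions for which $L_1$ and $L_2$ are independent, and we give a criterion for all of them to be Gaussian. This extends a theorem of Feldman and Myronyuk from $n=2$ to arbitrary $n$. It also shows that one of the two assertions of that theorem fails on an infinite-dimensional group. For arbitrary $X$ we find all distributions that can occur when $n$ and the coefficients are allowed to vary. If $X$ does not contain $\mathbb{T}^2$, they are exactly the divisors of Gaussian distributions, which we describe explicitly. If $X$ contains $\mathbb{T}^2$, the class is strictly larger: a quadratic bound on $-\log|\hat\mu|$ is replaced by a polynomial bound of arbitrary degree.

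\bigskip

\noindent{\textbf{1. Introduction}}

\bigskip

\noindent By the Skitovich--Darmois theorem, independent real random variables are Gaussian as soon as two of their linear combinations with nonzero coefficients are independent. Ghurye and Olkin proved the same for random vectors and invertible matrix coefficients (see \cite[Ch. 3]{KLR}). For groups the answer depends on the presence of the circle group $\mathbb{T}$. We say that a group contains $\mathbb{T}^m$ if it has a subgroup topologically isomorphic to $\mathbb{T}^m$. The basic result is due to G.M. Feldman.

\textbf{Theorem A} (\cite{Fe03}). \textit{Suppose that a second countable locally compact Abelian group $X$ does not contain $\mathbb{T}$. If $\xi_1,\dots,\xi_n$, $n\ge2$, are independent $X$-valued random variables whose characteristic functions have no zeros, $\alpha_j,\beta_j$ are topological automorphisms of $X$, and $L_1=\sum_j\alpha_j\xi_j$ is independent of $L_2=\sum_j\beta_j\xi_j$, then every $\xi_j$ is Gaussian.}

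The conclusion fails whenever $X$ contains $\mathbb{T}$. Feldman and M.V. Myronyuk posed the following question in \cite{FM18}.

\textbf{Problem 1.} \textit{What can the distributions $\mu_j$ of the random variables $\xi_j$ be, if in Theorem A the group $X$ is allowed to contain $\mathbb{T}$?}

The known answers concern $n=2$. The group $\mathbb{T}$ was treated by Baryshnikov, Eisenberg and Stadje \cite{BES}, the product of $\mathbb{T}$ with $\mathbb{R}$ or with a solenoid in \cite{FM11}, and the group $\mathbb{T}^2$, in part, in \cite{MF08}. The main theorem of \cite{FM18} deals with the forms $\xi_1+\xi_2$ and $\xi_1+\delta\xi_2$ on $X=\mathbb{R}^a\times K\times\mathbb{T}$, where $K$ is a second countable connected compact Abelian group not containing $\mathbb{T}$. Under the assumptions of Problem 1 it makes two assertions \cite[Theorem 3]{FM18}.

\smallskip

(B1) \textit{If $\delta$ is the identity on $\mathbb{T}$, then $\mu_1$ and $\mu_2$ are Gaussian.}

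(B2) \textit{If $\delta$ is the inversion on $\mathbb{T}$, then each $\mu_j$ is the convolution of a Gaussian distribution with a signed measure on $\mathbb{Z}(2)=\{\pm1\}\subset\mathbb{T}$.}

\smallskip

\noindent Related work concerns the sum and the difference of two variables \cite{Fe15}, \cite{Fe21}, \cite{Sa}, three forms in three variables on cylinders \cite{MF15}, and several forms or infinite forms on groups not containing $\mathbb{T}$ \cite{Fe19}, \cite{Fe26}. The paper \cite{FM18} leaves open both the case $n\ge3$ and the case of groups containing $\mathbb{T}^2$. We consider both.

In Section 3 we solve Problem 1 for groups containing $\mathbb{T}$ but not $\mathbb{T}^2$, for every $n$ and all coefficients. Theorem 1 gives necessary and sufficient conditions on distributions $\mu_1,\dots,\mu_n$. It implies (B2), and it implies that the vector $(L_1,L_2)$ is Gaussian. Theorem 2 determines the coefficients for which all $\mu_j$ must be Gaussian. It gives (B1) when $K$ has finite dimension. Without this restriction (B1) is false, as Proposition 2 shows.

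In Section 4 the group $X$ is any second countable locally compact Abelian group. Theorem 3 describes exactly the distributions that occur in Problem 1 for some $n$ and some coefficients. They are singled out by an explicit form of $\hat\mu$ and a bound on the growth of $-\log|\hat\mu|$. The bound is quadratic if $X$ does not contain $\mathbb{T}^2$. Otherwise every polynomial rate is possible, and the largest degree attainable with $n$ variables is of exact order $n$. For groups containing $\mathbb{T}^2$ we do not classify the $n$-tuples $(\mu_1,\dots,\mu_n)$ belonging to prescribed coefficients.

We fix the notation, referring to \cite{HR} for duality theory. From now on $X$ is a second countable locally compact Abelian group, $Y$ is its character group, and $(x,y)$ is the value of $y\in Y$ at $x\in X$. We write ${\rm Aut}(X)$ for the group of topological automorphisms, $I$ for the identity, and $\tilde\delta\in{\rm Aut}(Y)$ for the adjoint of $\delta\in{\rm Aut}(X)$. The character group of the torus $\mathbb{T}^{\mathfrak m}$, $0\le{\mathfrak m}\le\aleph_0$, is the discrete group $\mathbb{Z}^{{\mathfrak m}*}$ of integer vectors $k=(k_1,k_2,\dots)$ with $\mathfrak m$ coordinates, finitely many of them nonzero. The characteristic function of a distribution $\mu$ is $\hat\mu(y)=\int(x,y)\,d\mu(x)$. We call $\mu$ a divisor of $\nu$ if $\nu=\mu*\mu'$ for some distribution $\mu'$.

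A \textit{quadratic form} on $Y$ is a continuous real function $\varphi$ such that $\varphi(u+v)+\varphi(u-v)=2\varphi(u)+2\varphi(v)$. The symmetric biadditive function $\frac12[\varphi(u+v)-\varphi(u)-\varphi(v)]$ is denoted by $\varphi[u,v]$. If $\varphi\ge0$, this function is a positive semidefinite kernel. Hence $\varphi(y)=\|\iota y\|^2$ for a continuous homomorphism $\iota$ of $Y$ into a real Hilbert space, which we call \textit{associated} with $\varphi$. A distribution $\gamma$ is \textit{Gaussian} if $\hat\gamma(y)=(x,y)\exp\{-\varphi(y)\}$ with $x\in X$ and a quadratic form $\varphi\ge0$. Every such pair $x,\varphi$ defines a distribution.

We use two elementary facts. Every characteristic function $f$ satisfies
\begin{equation}\label{ineq}
|f(u)-f(v)|^2\le 2(1-{\rm Re}\,f(u-v)).
\end{equation}
A function $g$ on $\mathbb{Z}^{{\mathfrak m}*}$ is a characteristic function if
\begin{equation}\label{crit}
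g(0)=1,\qquad g(-k)=\overline{g(k)},\qquad \sum_{k\ne0}|g(k)|\le1,
\end{equation}
because its Fourier series is then a probability density. The second fact is the usual source of non-Gaussian divisors of Gaussian distributions on $\mathbb{T}$, which go back to Marcinkiewicz (see \cite[\S\S4, 5]{Fe08}).

\bigskip

\noindent\textbf{2. The form of the characteristic functions in Problem 1 for arbitrary groups}

\bigskip

Replacing $\xi_j$ by $\alpha_1^{-1}\alpha_j\xi_j$ and $L_1$ by $\alpha_1^{-1}L_1$, we may assume that
$$L_1=\xi_1+\dots+\xi_n,\qquad L_2=\delta_1\xi_1+\dots+\delta_n\xi_n,\qquad \delta_j\in{\rm Aut}(X).$$
This does not change $\mu_1$. Put $\varepsilon_j=\tilde\delta_j$ and $f_j=\hat\mu_j$. The characteristic function of $(L_1,L_2)$ is $\prod_jf_j(u+\varepsilon_jv)$. Therefore $L_1$ and $L_2$ are independent if and only if the Skitovich--Darmois equation
\begin{equation}\label{SD}
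\prod_{j=1}^nf_j(u+\varepsilon_jv)=\prod_{j=1}^nf_j(u)\prod_{j=1}^nf_j(\varepsilon_jv),\qquad u,v\in Y,
\end{equation}
holds. By a \textit{solution} we mean an $n$-tuple of distributions whose characteristic functions do not vanish and satisfy (\ref{SD}). For a solution we put $\psi_j=-\log|f_j|$. These functions are even and nonnegative, and
\begin{equation}\label{log}
\sum_{j=1}^n\psi_j(u+\varepsilon_jv)=P(u)+Q(v),\qquad P(u)=\sum_{j=1}^n\psi_j(u),\quad Q(v)=\sum_{j=1}^n\psi_j(\varepsilon_jv).
\end{equation}
Gaussian distributions with $\hat\gamma_j(y)=(x_j,y)\exp\{-\Phi_j(y)\}$ form a solution if and only if
\begin{equation}\label{gauss}
\sum_{j=1}^n\Phi_j[u,\varepsilon_jv]=0,\qquad u,v\in Y.
\end{equation}
We then speak of a \textit{Gaussian solution}.

The first two lemmas are essentially known.

\textbf{Lemma 1.} \textit{We have $X=X_0\times\mathbb{T}^{\mathfrak m}$, where ${\mathfrak m}\le\aleph_0$ and $X_0$ does not contain $\mathbb{T}$. Every $\delta\in{\rm Aut}(X)$ maps $\mathbb{T}^{\mathfrak m}$ onto itself. The group $X$ contains $\mathbb{T}$ if and only if ${\mathfrak m}\ge1$, and it contains $\mathbb{T}^2$ if and only if ${\mathfrak m}\ge2$.}

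\textbf{Proof.} By \cite[Lemma 3]{FM18}, the component of zero of $X$ has the form $\mathbb{R}^a\times K\times\mathbb{T}^{\mathfrak m}$, where $K$ is compact, connected and does not contain $\mathbb{T}$. Extending the coordinate characters of $\mathbb{T}^{\mathfrak m}$ to $X$, we obtain a continuous projection of $X$ onto $\mathbb{T}^{\mathfrak m}$. Let $X_0$ be its kernel. The component of zero of $X_0$ is isomorphic to $\mathbb{R}^a\times K$, so $X_0$ does not contain $\mathbb{T}$. Consequently every continuous homomorphism of $\mathbb{T}$, and hence of any torus, into $X_0$ is trivial. This gives the remaining assertions. $\Box$

We fix such a decomposition. Then $Y=H\times\Lambda$, where $H$ is the character group of $X_0$ and $\Lambda=\mathbb{Z}^{{\mathfrak m}*}$. Since $H$ is the annihilator of $\mathbb{T}^{\mathfrak m}$, we have $\varepsilon_jH=H$. Elements of $Y$ are written $(h,k)$, and $\psi_j(k)$ stands for $\psi_j(0,k)$.

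\textbf{Lemma 2.} \textit{For every solution and every finite $r\le{\mathfrak m}$, the restriction of $P$ to the subgroup $\mathbb{Z}^r\subset\Lambda$ is an even polynomial of degree at most $n$ without constant term.}

\textbf{Proof.} We use the classical finite difference argument. Let $y_0,\dots,y_n\in Y$. The $j$th summand on the left of (\ref{log}) is invariant under the shift of $(u,v)$ by $(y_j,-\varepsilon_j^{-1}y_j)$, and $Q(v)$ is invariant under the shift by $(y_0,0)$. Taking the differences along these $n+1$ shifts, we find that all differences of $P$ of order $n+1$ vanish. Moreover, $P$ is even and $P(0)=0$. $\Box$

The next lemma is a Hilbert space version of the density statements used in \cite{Fe79} and \cite[\S2]{FM18}.

\textbf{Lemma 3.} \textit{If $\iota$ is a continuous homomorphism of $H$ into a real Hilbert space, then the closure of $\iota(H)$ is a linear subspace.}

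\textbf{Proof.} Let $C$ be this closure and $V=\{w:\mathbb{R}w\subset C\}$. Then $V$ is a closed linear subspace, and $C'=C\cap V^\perp$ is a closed subgroup containing no line. The composition $\iota'$ of $\iota$ with the orthogonal projection onto $V^\perp$ takes values in $C'$.

The group $H$ has an open subgroup which is the product of some $\mathbb{R}^a$ and a compact group. The homomorphism $\iota'$ vanishes on the first factor because $C'$ contains no line, and on the second because a Hilbert space has no nonzero bounded subgroups. Thus ${\rm Ker}\,\iota'$ is open, and $D=\iota'(H)$ is a countable torsion free group.

A subgroup of $D$ of finite rank lies in $C'\cap W$ for a finite-dimensional subspace $W$. A closed subgroup of $W$ containing no line is a lattice, so every subgroup of $D$ of finite rank is free. By Pontryagin's criterion \cite[Theorem 19.1]{Fu}, a countable torsion free Abelian group with this property is free. If $D\ne\{0\}$, we obtain a continuous homomorphism of $H$ onto $\mathbb{Z}$. Its adjoint embeds $\mathbb{T}$ in $X_0$, which is impossible. Hence $D=\{0\}$ and $C=V$. $\Box$

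Theorem A determines $f_j$ on $H$. We now determine $f_j$ on all cosets of $H$. The proof uses entire functions in the manner of the classical proof of Cram\'er's theorem. For three independent forms in three variables on $\mathbb{R}\times\mathbb{T}$, a similar representation of $|f_j|$ was obtained by finite differences in \cite{MF15}.

\textbf{Proposition 1.} \textit{For every solution and every $j$,
\begin{equation}\label{form}
f_j(h,k)=(x_j,h)\,f_j(0,k)\exp\{-\varphi_j(h)-2b_j(k,h)\},\qquad h\in H,\ k\in\Lambda,
\end{equation}
where $x_j\in X_0$, $\varphi_j\ge0$ is a quadratic form on $H$, and each $b_j(k,\cdot)$ is a continuous real additive function on $H$. Moreover,}
\begin{equation}\label{CS}
b_j(-k,h)=-b_j(k,h),\qquad b_j(k,h)^2\le\psi_j(k)\varphi_j(h).
\end{equation}

\textbf{Proof.} The restriction of (\ref{SD}) to $H$ is the Skitovich--Darmois equation for the projections of the $\mu_j$ to $X_0$. By Theorem A, $f_j(h)=(x_j,h)\exp\{-\varphi_j(h)\}$ on $H$. Shifts of the $\mu_j$ preserve (\ref{SD}), so we may assume that $x_j=0$.

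Let $\iota_j$ be associated with $\varphi_j$, and let $\iota=(\iota_1,\dots,\iota_n)$ map $H$ into the orthogonal sum of the corresponding Hilbert spaces. By Lemma 3 the closure $V$ of $\iota(H)$ is a linear subspace. For $w=(w_1,\dots,w_n)\in V$ put $q_j(w)=\|w_j\|^2$ and $q=q_1+\dots+q_n$.

Fix $v\in Y$ and put $y_j=\varepsilon_jv$. By (\ref{ineq}),
$$|f_j(y_j+h)-f_j(y_j+h')|^2\le2\|\iota h-\iota h'\|^2,\qquad h,h'\in H.$$
Hence there is a continuous function $F_j$ on $V$ with $F_j(\iota h)=f_j(y_j+h)$. We have $|F_j|\le1$ and $F_j(0)\ne0$. Equation (\ref{SD}) with $u\in H$ gives, by continuity,
\begin{equation}\label{prodF}
\prod_{j=1}^nF_j(w)=e^{-q(w)}\prod_{j=1}^nF_j(0),\qquad w\in V.
\end{equation}

Let $W\subset V$ be a finite-dimensional subspace. For a complex number $c$ with $|c|=1$ put
$$G_c(w)=2e^{-q_j(w)}+cF_j(w)+\overline{cF_j(-w)}.$$
Since $G_c(\iota h)=\int(x,h)\,|1+c(x,y_j)|^2d\mu_j(x)$, the function $G_c$ is positive definite on $V$. By Bochner's theorem its restriction to $W$ is the Fourier transform of a positive measure $\sigma_c$ on $W$. Moreover, $\sigma_c+\sigma_{-c}=4\gamma$, where $\gamma$ is the Gaussian distribution on $W$ with characteristic function $e^{-q_j}$. Now $F_j=\frac14\sum_{c^4=1}\bar c\,G_c$. So $F_j|_W$ is the Fourier transform of a complex measure whose variation is majorized by $2\gamma$. Therefore $F_j$ extends to an entire function on $W+iW$, and
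\begin{equation}\label{ridge}
|F_j(s+it)|\le2e^{q_j(t)},\qquad s,t\in W.
\end{equation}

Identity (\ref{prodF}) persists on $W+iW$, with $q_j$ extended as a complex polynomial. Thus $F_j$ has no zeros there, and $F_j=F_j(0)\exp\{-q_j+r_j\}$, where $r_j$ is entire, $r_j(0)=0$ and $\sum_jr_j=0$. Since ${\rm Re}\,q_j(s+it)=q_j(s)-q_j(t)$, inequality (\ref{ridge}) gives ${\rm Re}\,r_j(s+it)\le C+q_j(s)$ for some $C>0$ and all $j$. Together with $\sum_jr_j=0$ this yields
$$|{\rm Re}\,r_j(s+it)|\le nC+q(s).$$
By the Borel--Carath\'eodory inequality $r_j$ is a polynomial. For fixed $s$ the polynomial ${\rm Re}\,r_j(s+it)$ is bounded in $t$, so it does not depend on $t$. By the Cauchy--Riemann equations the first complex partial derivatives of $r_j$ are real-valued, hence constant. So $r_j$ is a real linear function on $W$.

As $W$ is arbitrary, $F_j=F_j(0)\exp\{-q_j+r_j\}$ on $V$ with a real linear function $r_j$, which is continuous because $F_j$ is. Given $j$ and $k$, choose $v$ so that $y_j=(0,k)$, and put $b_j(k,h)=-\frac12r_j(\iota h)$. This proves (\ref{form}). The function $b_j$ is odd in $k$ because $\psi_j$ is even. Finally, $|F_j(t\iota h)|\le1$ means that $\psi_j(k)+2tb_j(k,h)+t^2\varphi_j(h)\ge0$ for all real $t$. This gives the inequality in (\ref{CS}). $\Box$

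\bigskip

\noindent\textbf{3. The Skitovich--Darmois theorem for $n$ random variables on groups not containing $\mathbb{T}^2$}

\bigskip

In view of Theorem A and Lemma 1, we assume in this section that ${\mathfrak m}=1$. Thus $X=X_0\times\mathbb{T}$ and $Y=H\times\mathbb{Z}$. The automorphisms $\varepsilon_j$ have the form
$$\varepsilon_j(h,k)=(\varepsilon_jh+kg_j,\ s_jk),\qquad g_j\in H,\quad s_j=\pm1,$$
where $\delta_j|_{\mathbb{T}}=s_jI$. Put $J_\pm=\{j:s_j=\pm1\}$. One of these sets may be empty; an empty sum equals $0$ and an empty product equals $1$. Let $\chi(k)=0$ for even $k$ and $\chi(k)=1$ for odd $k$.

We need to solve two functional equations on $\mathbb{Z}$.

\textbf{Lemma 4.} \textit{Let $B_\pm$ be odd real functions on $\mathbb{Z}$ and $c\in\mathbb{R}$. If
$$B_+(k+l)+B_-(k-l)=B_+(k)+B_-(k)+cl,\qquad k,l\in\mathbb{Z},$$
then $B_\pm(k)=kB_\pm(1)$.}

\textbf{Proof.} Setting $k=0$ gives $B_+(l)-B_-(l)=cl$. Adding the equations for $l=1$ and $l=-1$ shows that the second difference of $B_++B_-$ vanishes. $\Box$

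\textbf{Lemma 5.} \textit{Let $\Psi_\pm$, $q$ be even and $D_\pm$ be odd real functions on $\mathbb{Z}$, with $\Psi_\pm(0)=0$. Assume that $p=\Psi_++\Psi_-$ is a polynomial, that $D_\pm^2\le Cp$ for some $C>0$, and that
\begin{equation}\label{E}
\Psi_+(k+l)+lD_+(k+l)+\Psi_-(k-l)+lD_-(k-l)=p(k)+q(l)
\end{equation}
for all $k,l\in\mathbb{Z}$. Then there are real numbers $\sigma_\pm,\rho_\pm,\kappa,\tau$ such that}
\begin{equation}\label{Esol}
\Psi_\pm(k)=\sigma_\pm k^2\mp(\kappa+\tau k^2)\chi(k),\qquad D_\pm(k)=\rho_\pm k+2\tau k\chi(k).
\end{equation}

\textbf{Proof.} Put $M=D_+-D_-$, $U=D_++D_-$ and $N=\Psi_+-\Psi_-$. The sum and the difference of (\ref{E}) for $l$ and for $-l$ are
\begin{equation}\label{Eplus}
p(k+l)+p(k-l)+l[M(k+l)-M(k-l)]=2p(k)+2q(l),
\end{equation}
\begin{equation}\label{Eminus}
N(k+l)-N(k-l)+l[U(k+l)+U(k-l)]=0.
\end{equation}
Setting $k=0$ in (\ref{Eplus}) gives $q(l)=p(l)+lM(l)$. Setting $l=k$ then gives
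$$p(2k)-4p(k)=k[2M(k)-M(2k)].$$
If $p$ had degree $d>2$, the left side would be of exact order $k^d$, while the right side is $O(|k|^{1+d/2})$. Hence $p(k)=\sigma k^2$. Now (\ref{Eplus}) reduces to $M(k+l)-M(k-l)=2M(l)$. Interchanging $k$ and $l$ and adding, we see that $M$ is additive.

Interchanging $k$ and $l$ in (\ref{Eminus}) and subtracting, we obtain
$$(k-l)U(k+l)=(k+l)U(k-l).$$
Here $k+l$ and $k-l$ are arbitrary integers of the same parity. Therefore $U(k)=(\rho+4\tau\chi(k))k$ for some real $\rho$ and $\tau$. Then (\ref{Eminus}) says that $N(k)+(\rho/2+2\tau\chi(k))k^2$ depends only on the parity of $k$. This function vanishes at $0$, so it equals $-2\kappa\chi(k)$ for some $\kappa$. Since $\Psi_\pm=(p\pm N)/2$ and $D_\pm=(U\pm M)/2$, we get (\ref{Esol}). $\Box$

\textbf{Theorem 1.} \textit{Let $X=X_0\times\mathbb{T}$, where $X_0$ is a second countable locally compact Abelian group not containing $\mathbb{T}$. Let $n\ge2$ and $\delta_1,\dots,\delta_n\in{\rm Aut}(X)$. Let $\xi_j$ be independent $X$-valued random variables whose distributions $\mu_j$ have non-vanishing characteristic functions. The forms $L_1=\sum_j\xi_j$ and $L_2=\sum_j\delta_j\xi_j$ are independent if and only if
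\begin{equation}\label{rep}
\hat\mu_j(h,k)=\hat\gamma_j(h,k)\,c_j(k)\exp\{\lambda_j(k,h)\},\qquad j=1,\dots,n,
\end{equation}
where $(\gamma_1,\dots,\gamma_n)$ is a Gaussian solution, $c_j(k)$ are nonzero complex numbers, $\lambda_j(k,\cdot)$ are continuous real additive functions on $H$, and there are $\kappa,\tau\in\mathbb{R}$ such that for both signs and all $k\in\mathbb{Z}$, $h\in H$
\begin{equation}\label{c1}
\sum_{j\in J_\pm}\lambda_j(k,h)=0,\qquad \sum_{j\in J_\pm}\lambda_j(k,\varepsilon_jh)=0,
\end{equation}
\begin{equation}\label{c2}
\sum_{j\in J_\pm}\lambda_j(k,g_j)=-2\tau k\chi(k),\qquad \prod_{j\in J_\pm}c_j(k)=\exp\{\pm(\kappa+\tau k^2)\chi(k)\}.
\end{equation}
In this case the distribution of $(L_1,L_2)$ does not change when the $\mu_j$ are replaced by the $\gamma_j$. In particular, it is Gaussian.}

\textbf{Proof.} \textbf{1.} Suppose that (\ref{rep})--(\ref{c2}) hold with some Gaussian distributions $\gamma_j$, not assumed to form a solution. Let $u=(h,k)$ and $v=(h',l)$. For $j\in J_\pm$ we have $u+\varepsilon_jv=(h+\varepsilon_jh'+lg_j,\,k\pm l)$. By (\ref{c1}) and (\ref{c2}),
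\begin{align*}
\prod_{j\in J_\pm}\frac{\hat\mu_j(u+\varepsilon_jv)}{\hat\gamma_j(u+\varepsilon_jv)}
&=\exp\{[\pm\kappa\pm\tau(k\pm l)^2-2\tau l(k\pm l)]\chi(k\pm l)\}\\
&=\exp\{\pm[\kappa+\tau(k^2-l^2)]\chi(k+l)\}.
\end{align*}
The two products are reciprocal, so
\begin{equation}\label{same}
\prod_{j=1}^n\hat\mu_j(u+\varepsilon_jv)=\prod_{j=1}^n\hat\gamma_j(u+\varepsilon_jv).
\end{equation}
This proves the sufficiency and the last assertion.

Now let $(\mu_j)$ be a solution. By (\ref{same}) it is enough to obtain (\ref{rep})--(\ref{c2}) with some Gaussian $\gamma_j$, for they will then form a solution. Shifts can be absorbed into the $\gamma_j$. We may therefore assume that in (\ref{form})
\begin{equation}\label{norm}
x_j=0,\qquad f_j(0,1)>0.
\end{equation}

\textbf{2.} We first find the arguments. By (\ref{form}) and (\ref{norm}), the argument of $f_j(h,k)$ does not depend on $h$. Put $\omega_\pm(k)=\prod_{j\in J_\pm}f_j(0,k)/|f_j(0,k)|$. Both functions equal $1$ at $k=0,\pm1$. Equation (\ref{SD}) with $u=(0,k)$ and $v=(0,\pm1)$ gives
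$$\omega_+(k+1)\omega_-(k-1)=\omega_+(k-1)\omega_-(k+1)=\omega_+(k)\omega_-(k).$$
By induction, $\omega_\pm(k)=1$ for all $k$.

\textbf{3.} We turn to the moduli. By (\ref{form}), $\psi_j(h,k)=\varphi_j(h)+2b_j(k,h)+\psi_j(k)$. Put
$$\Psi_\pm(k)=\sum_{j\in J_\pm}\psi_j(k),\qquad D_\pm(k)=2\sum_{j\in J_\pm}b_j(k,g_j).$$
For $u=(0,k)$ and $v=(0,l)$, equation (\ref{log}) is (\ref{E}) with $q(l)=Q(0,l)-l^2\sum_j\varphi_j(g_j)$. The other assumptions of Lemma 5 hold by Lemma 2 and (\ref{CS}). Hence $\Psi_\pm$ and $D_\pm$ are given by (\ref{Esol}).

Next fix $h\in H$ and put
$$B_\pm(k)=\sum_{j\in J_\pm}b_j(k,h),\qquad B'_\pm(k)=\sum_{j\in J_\pm}b_j(k,\varepsilon_jh).$$
Write (\ref{log}) for $u=(h,k)$, $v=(0,l)$ and for $u=(0,k)$, $v=(h,l)$. From each of these equations subtract the one with $h=0$. We obtain
$$B_+(k+l)+B_-(k-l)=B_+(k)+B_-(k)-l\sum_{j=1}^n\varphi_j[h,g_j],$$
$$B'_+(l+k)-B'_-(l-k)=B'_+(l)-B'_-(l).$$
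By Lemma 4, applied to the pairs $(B_+,B_-)$ and $(B'_+,-B'_-)$, all four functions are linear.

\textbf{4.} Put
$$\Phi_j(h,k)=\varphi_j(h)+kb_j(2,h)+\tfrac14k^2\psi_j(2).$$
This is a quadratic form on $Y$, and it is nonnegative by (\ref{CS}). Define $\gamma_j$ by $\hat\gamma_j=e^{-\Phi_j}$. Then (\ref{rep}) holds with
$$c_j(k)=f_j(0,k)\exp\{\tfrac14k^2\psi_j(2)\},\qquad \lambda_j(k,h)=kb_j(2,h)-2b_j(k,h).$$
The linearity of $B_\pm$ and $B'_\pm$ gives (\ref{c1}). The sum in (\ref{c2}) equals $\frac12kD_\pm(2)-D_\pm(k)$. By step 2, the product in (\ref{c2}) equals $\exp\{\frac14k^2\Psi_\pm(2)-\Psi_\pm(k)\}$. So (\ref{c2}) follows from (\ref{Esol}). $\Box$

\textbf{Corollary 1.} \textit{In the setting of Theorem 1, let $L_1$ and $L_2$ be independent. If one of the sets $J_\pm$ consists of a single index $j$, then $\mu_j=\gamma_j*\pi_j$, where $\gamma_j$ is Gaussian and $\pi_j$ is a signed measure on $\mathbb{Z}(2)\subset\mathbb{T}$.}

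\textbf{Proof.} By (\ref{c1}), $\lambda_j=0$. By (\ref{c2}), $\tau=0$ and $c_j(k)=\exp\{\pm\kappa\chi(k)\}$. This is the Fourier transform of the signed measure with mass $\frac12(1+e^{\pm\kappa})$ at $1$ and mass $\frac12(1-e^{\pm\kappa})$ at $-1$. $\Box$

For $n=2$, Corollary 1 gives (B2).

\textbf{Remark 1.} The parameter $\tau$ has no counterpart for $n=2$, but it does occur in general. Let $X=\mathbb{R}\times\mathbb{T}$, $n=4$ and $\varepsilon_j(h,k)=(s_jh+kg_j,s_jk)$, where $(s_j,g_j)$ runs over $\{\pm1\}^2$. Conditions (\ref{gauss}), (\ref{c1}) and (\ref{c2}) hold with $\kappa=0$, $\tau=1$ and
$$\Phi_j(h,k)=h^2+2k^2,\quad c_j(k)=\exp\{\tfrac12s_jk^2\chi(k)\},\quad \lambda_j(k,h)=-g_jkh\chi(k).$$
The right side of (\ref{rep}) is then $a_k\exp\{-(h+\frac12g_jk\chi(k))^2\}$, where $a_0=1$ and $0<a_k=a_{-k}\le e^{-5k^2/4}$. It is a characteristic function. Indeed, the function $\sum_ka_k\exp\{\frac i2tg_jk\chi(k)\}z^{-k}$ of $(t,z)\in\mathbb{R}\times\mathbb{T}$ is positive, and it is the required density with respect to the product of the normal law with characteristic function $e^{-h^2}$ and the Haar distribution.

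We can now decide for which coefficients the conclusion of Theorem A remains true. The answer involves only the linear equation (\ref{gauss}).

\textbf{Theorem 2.} \textit{Let $X$, $n$ and $\delta_j$ be as in Theorem 1. The following statements are equivalent.}

$(i)$ \textit{Every solution is Gaussian.}

$(ii)$ \textit{Equation $(\ref{gauss})$ is not satisfied by any nonnegative quadratic forms $\Phi_1,\dots,\Phi_n$ such that, for some $i$, $\Phi_i(h,k)\ge k^2$ on $Y$.}

\textbf{Proof.} Suppose that $(ii)$ fails, and take an index $i'\ne i$. Let $\theta:\mathbb{Z}\to[-1,1]$ be even with $\theta(0)=0$. The functions $\exp\{-3k^2\pm\theta(k)\}$ satisfy (\ref{crit}).

If $s_{i'}\ne s_i$, put $f_i=\exp\{-3k^2+\chi(k)\}$, $f_{i'}=\exp\{-3k^2-\chi(k)\}$, and $f_j=1$ for the other $j$. These functions satisfy (\ref{SD}) and define a non-Gaussian solution.

If $s_{i'}=s_i$, put
\begin{equation}\label{move}
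f_i=e^{-6(\Phi_i-k^2)}e^{-3k^2+\theta(k)},\qquad f_{i'}=e^{-6\Phi_{i'}}e^{-3k^2-\theta(k)},
\end{equation}
and $f_j=e^{-6\Phi_j}$ for the other $j$. These are characteristic functions. The elements $u+\varepsilon_iv$ and $u+\varepsilon_{i'}v$ have the same second coordinate, so $\prod_jf_j(u+\varepsilon_jv)=\prod_j\exp\{-6\Phi_j(u+\varepsilon_jv)\}$. We obtain a solution, and for $\theta=\chi$ it is not Gaussian.

Conversely, let $(ii)$ hold. Then one of the sets $J_\pm$ is empty. Otherwise we could satisfy (\ref{gauss}) by taking $\Phi_j=k^2$ for one index in each set and $\Phi_j=0$ for the rest. Consider a solution normalized by (\ref{norm}). Formula (\ref{Esol}) for the empty set gives $\kappa=\tau=0$. Hence $\Psi_\pm(k)=k^2\Psi_\pm(1)$ and $D_\pm(k)=kD_\pm(1)$, and step 4 of the proof of Theorem 1 works equally well with
$$\Phi_j(h,k)=\varphi_j(h)+2kb_j(1,h)+k^2\psi_j(1),$$
$$c_j(k)=f_j(0,k)\exp\{k^2\psi_j(1)\},\qquad\lambda_j(k,h)=2kb_j(1,h)-2b_j(k,h).$$
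So these nonnegative forms $\Phi_j$ satisfy (\ref{gauss}). Note that $f_j(h,1)=\exp\{-\Phi_j(h,1)\}$.

Fix $j$, and let $\iota$ be associated with $\Phi_j$. By Lemma 3 the closure of $\iota(H)$ is a linear subspace. The squared distance from $\iota(0,1)$ to this subspace is $a=\inf_h\Phi_j(h,1)$, and hence $\Phi_j(h,k)\ge ak^2$. Since (\ref{gauss}) is homogeneous, $(ii)$ forces $a=0$. Thus $f_j(h_\nu,1)\to1$ for some sequence $h_\nu\in H$. Applying (\ref{ineq}) $|k|$ times, we get
$$f_j(h,k)=\lim_{\nu\to\infty}f_j(h-kh_\nu,0)=\lim_{\nu\to\infty}\exp\{-\varphi_j(h-kh_\nu)\}.$$
So $f_j=e^{-\psi_j}$, and the continuous function $\psi_j$ is a pointwise limit of quadratic forms. Therefore $\mu_j$ is Gaussian. $\Box$

\textbf{Remark 2.} Theorem 2 gives (B1) when $K$ has finite dimension. In this case $\varepsilon_1=I$, $\varepsilon_2=\varepsilon$, $s_2=1$, and (\ref{gauss}) reads $\Phi_2[u,\varepsilon v]=-\Phi_1[u,v]$. Let $\iota$ be associated with $\Phi_2$. The linear span $E$ of $\iota(Y)$ has finite dimension. The function $\Phi_2[u,\varepsilon v]$ is symmetric and negative semidefinite, so the rule $A\iota y=\iota\varepsilon y$ defines a symmetric operator $A\le0$ on $E$. If $\Phi_2\ge k^2$, then $k=\langle\iota(h,k),e\rangle$ for a nonzero vector $e\in E$. Since $\varepsilon$ preserves $k$, we get $Ae=e$, which is impossible. The same argument with $\varepsilon^{-1}$ excludes $\Phi_1\ge k^2$.

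\textbf{Remark 3.} For $n=3$ the analogue of (B1) fails already on $\mathbb{R}\times\mathbb{T}$. Let $\varepsilon_{1,2}(h,k)=(h\pm k,k)$ and $\varepsilon_3(h,k)=(-h,k)$. All $\delta_j$ are the identity on $\mathbb{T}$. The forms $\Phi_{1,2}=(2h\mp k)^2+k^2$ and $\Phi_3=8h^2$ satisfy (\ref{gauss}), so $(ii)$ fails.

We now show that (B1) itself fails in infinite dimension. The estimate used below is the one behind the classical indeterminacy of the lognormal moment problem, found by Stieltjes.

\textbf{Proposition 2.} \textit{Let $K$ be the character group of a discrete rational vector space of dimension $\aleph_0$, and let $X=K\times\mathbb{T}$. There are $\delta\in{\rm Aut}(X)$ with $\delta|_{\mathbb{T}}=I$ and independent random variables $\xi_1,\xi_2$ with non-vanishing characteristic functions such that $\xi_1+\xi_2$ and $\xi_1+\delta\xi_2$ are independent, but neither $\mu_1$ nor $\mu_2$ is the convolution of a Gaussian distribution with a signed measure on $\mathbb{Z}(2)$.}

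\textbf{Proof.} The group $K$ is second countable, compact, connected and torsion free. In particular it does not contain $\mathbb{T}$. We realize $Y$ as the discrete group of Laurent polynomials
$$Y=\{p\in\mathbb{Q}[x,x^{-1}]:p(-1)\in\mathbb{Z}\}=H\times\mathbb{Z},\qquad H=\{p\in Y:p(-1)=0\},$$
so that $k=p(-1)$. The map $\varepsilon p=-xp$ is an automorphism of $Y$ preserving $k$. Hence its adjoint $\delta$ is the identity on $\mathbb{T}$. For $C>0$ put
$$\Phi_1(p)=C\int_{\mathbb{R}}p(e^t)^2e^{t-t^2}dt,\qquad\Phi_2(p)=C\int_{\mathbb{R}}p(e^t)^2e^{-t^2}dt.$$
Clearly $\Phi_1[u,v]+\Phi_2[u,\varepsilon v]=0$.

We claim that $\Phi_1(p)\ge p(-1)^2$ for all $p$ if $C$ is large. The entire function
$$G(z)=p(e^z)\exp\{z/2-(z-i\pi)^2/2\}$$
decays rapidly in the strip $0\le{\rm Im}\,z\le2\pi$. For real $t$ we have
$$|G(t)|^2=|G(t+2\pi i)|^2=e^{\pi^2}p(e^t)^2e^{t-t^2}.$$
Cauchy's formula for the strip and the Cauchy--Schwarz inequality give
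$$|p(-1)|=|G(i\pi)|\le\frac1\pi\int_{\mathbb{R}}\frac{|G(t)|\,dt}{\sqrt{t^2+\pi^2}}\le\frac1\pi\Big(\int_{\mathbb{R}}|G(t)|^2dt\Big)^{1/2}.$$
This proves the claim.

Define a solution by (\ref{move}) with $i=1$, $i'=2$ and with $\theta$ the indicator of $\{-1,1\}$. Then $\log f_j(0,k)=-\sigma_jk^2\pm\theta(k)$. If $\mu_j$ were a convolution of the stated kind, we would have $\log f_j(0,k)=-\sigma k^2+\kappa\chi(k)$. The value $k=2$ gives $\sigma=\sigma_j$. Then $k=3$ gives $\kappa=0$, while $k=1$ gives $\kappa=\pm1$. $\Box$

\textbf{Remark 4.} The proof in \cite{FM18} reduces to the case where $I-\varepsilon$ is injective on the vector part of the character group, and then uses its surjectivity there. This step is valid in finite dimension only. In our example $I-\varepsilon$ is multiplication by $1+x$, which is injective but not surjective on $H\otimes\mathbb{R}$. By Corollary 1, assertion (B2) is true in every dimension.

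\bigskip

\noindent\textbf{4. The distributions occurring in Problem 1 for arbitrary groups}

\bigskip

Now $\mathfrak m$ is arbitrary. Denote by $S_n(X)$ the set of distributions which occur as $\mu_1$ in Problem 1 for $n$ random variables and some coefficients $\alpha_j,\beta_j\in{\rm Aut}(X)$. Adding a degenerate random variable shows that $S_n(X)\subset S_{n+1}(X)$.

For an even number $d\ge2$, denote by $\Gamma_d(X)$ the set of distributions $\mu$ with non-vanishing characteristic function that satisfy the following two conditions. First,
\begin{equation}\label{G1}
\hat\mu(h,k)=(x,h)\,\hat\mu(0,k)\exp\{-\varphi(h)-2b(k,h)\},\qquad h\in H,\ k\in\Lambda,
\end{equation}
where $x\in X_0$, $\varphi\ge0$ is a quadratic form on $H$, and $b(k,h)$ is real and additive in $h$. Second, there are constants $a_i\ge0$ such that
\begin{equation}\label{G2}
-\log|\hat\mu(0,k)|\le\sum_ia_ik_i^d,\qquad k\in\Lambda.
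\end{equation}
If ${\mathfrak m}=0$, then $\Gamma_d(X)$ is the set of Gaussian distributions. If $X$ is a finite-dimensional torus, then (\ref{G1}) is void, and (\ref{G2}) means that $|\hat\mu(k)|\ge\exp\{-C|k|^d\}$ for some $C$.

The following identity is the reason why groups containing $\mathbb{T}^2$ behave differently. By a binary form we mean a real homogeneous polynomial in two variables.

\textbf{Lemma 6.} \textit{For every even $d\ge2$ there are matrices $E_1=I,E_2,\dots,E_{2d+2}$ in ${\rm SL}(2,\mathbb{Z})$ and binary forms $p_1,\dots,p_{2d+2}$ of degree $d$, strictly positive outside the origin, such that}
\begin{equation}\label{ident}
\sum_jp_j(u+E_jv)=\sum_jp_j(u)+\sum_jp_j(E_jv),\qquad u,v\in\mathbb{R}^2.
\end{equation}

\textbf{Proof.} For polynomials in $(u,v)$ write $F\equiv G$ if $F-G$ is the sum of a polynomial in $u$ and a polynomial in $v$. It suffices to achieve $\sum_jp_j(u+E_jv)\equiv0$. Indeed, (\ref{ident}) then follows by setting $u=0$ and $v=0$, and the substitution $v\mapsto E_1^{-1}v$ makes the first matrix the identity.

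Let $A=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$ and $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. We use coordinates with respect to a positively oriented orthonormal eigenbasis of $A$, in which
$$A(y_1,y_2)=(\lambda y_1,\lambda^{-1}y_2),\quad\lambda>1,\qquad J(y_1,y_2)=(-y_2,y_1).$$
For $z=(a,b)\in\mathbb{R}^2$ put
$$w(z)=(au_1+bv_1,\ av_2+bu_2),\qquad w'(z)=(au_1-bv_2,\ av_1+bu_2).$$
If $b/a=\lambda^l$ with $l\in\mathbb{Z}$, then
\begin{equation}\label{diag}
w(z)={\rm diag}(a,b)(u+A^lv),\qquad w'(z)={\rm diag}(a,b)(u+A^lJv).
\end{equation}

Let $d=2r$ and $\theta=\lambda^{-M}$, where $M$ is a large integer. Define $z_i=(a_i,b_i)$ by
$$z_i=(1,\theta\lambda^i)\quad(0\le i\le r),\qquad z_i=(\theta\lambda^i,1)\quad(r<i\le d).$$
No two of these vectors are proportional, and (\ref{diag}) applies to each of them. By the Lagrange interpolation formula, every binary form $F$ of degree $d$ satisfies
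\begin{equation}\label{lagr}
F(1,0)=\sum_{i=0}^dc_iF(z_i),\qquad F(0,1)=\sum_{i=0}^dc'_iF(z_i),
\end{equation}
where
$$c_i=\prod_{l\ne i}\frac{\det((1,0),z_l)}{\det(z_i,z_l)},\qquad c'_i=\prod_{l\ne i}\frac{\det((0,1),z_l)}{\det(z_i,z_l)}.$$

These coefficients remain bounded as $\theta\to0$. To see this, divide the vectors into the groups $\{(1,0),z_0,\dots,z_r\}$ and $\{(0,1),z_{r+1},\dots,z_d\}$. The determinant of two distinct vectors of one group is a nonzero constant times $\theta$. The determinant of two vectors of different groups tends to $\pm1$. So for $i\le r$ the numerators and the denominators of $c_i$ and $c_i'$ are all of exact order $\theta^r$. For $i>r$ the denominators are of exact order $\theta^{r-1}$, and the numerators are of orders $\theta^{r+1}$ and $\theta^{r-1}$ respectively.

Put
$$e(y)=y_1^d+y_2^d,\qquad g(s,t)=\sum_{i=0}^d[(a_is+b_it)^d-a_i^ds^d-b_i^dt^d].$$
All coefficients of $g$ are $O(\theta)$, and
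$$\sum_ie(w(z_i))\equiv g(u_1,v_1)+g(v_2,u_2),\qquad\sum_ie(w'(z_i))\equiv g(u_1,-v_2)+g(v_1,u_2).$$
We perturb each of these two sums so that it cancels the mixed terms of the other. Put
$$q_i(y)=e(y)-c_ig(y_1,-y_2)-c'_ig(y_1,y_2),$$
$$q'_i(y)=e(y)-c_ig(y_1,y_2)-c'_ig(-y_1,y_2).$$
For small $\theta$ these forms are strictly positive outside the origin. For fixed $u,v$ the maps $w$ and $w'$ are linear in $z$, and
$$w(1,0)=(u_1,v_2),\quad w(0,1)=(v_1,u_2),\quad w'(1,0)=(u_1,v_1),\quad w'(0,1)=(-v_2,u_2).$$
Hence (\ref{lagr}) yields
$$\sum_iq_i(w(z_i))\equiv g(u_1,v_1)+g(v_2,u_2)-g(u_1,-v_2)-g(v_1,u_2),$$
$$\sum_iq'_i(w'(z_i))\equiv g(u_1,-v_2)+g(v_1,u_2)-g(u_1,v_1)-g(v_2,u_2).$$
The right sides add up to zero. By (\ref{diag}), each of the $2d+2$ terms on the left has the form $p_j(u+E_jv)$ with $E_j\in{\rm SL}(2,\mathbb{Z})$ and $p_j$ strictly positive outside the origin. $\Box$

\textbf{Lemma 7.} \textit{Let ${\mathfrak m}\ge2$, let $d\ge2$ be even, let $a_i\ge0$, and put $N=4d+3$. There are automorphisms $\eta_1,\dots,\eta_N$ of $\Lambda$ and real functions $R_1,\dots,R_N$ on $\Lambda$ such that all $e^{-R_j}$ are characteristic functions, $R_1(k)\ge\sum_ia_ik_i^d$, and}
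\begin{equation}\label{R}
\sum_{j=1}^NR_j(k+\eta_jl)=\sum_{j=1}^NR_j(k)+\sum_{j=1}^NR_j(\eta_jl),\qquad k,l\in\Lambda.
\end{equation}

\textbf{Proof.} Take $p_j$ and $E_j$ from Lemma 6. For large $t$ the functions $e^{-tp_j}$ on $\mathbb{Z}^2$ satisfy (\ref{crit}), and $tp_1$ majorizes any given binary form of degree $d$.

Group the coordinates of $\Lambda$ into the pairs $\{1,2\},\{3,4\},\dots$. For $j\le2d+2$ let $\eta_j$ act as $E_j$ on each pair, and put
$$R_j(k)=\sum_\nu t_\nu\,p_j(k_{2\nu-1},k_{2\nu})$$
with sufficiently large $t_\nu$. For each $k$ the sum is finite. Each $e^{-R_j}$ is positive definite, being a pointwise limit of products of positive definite functions. If $\mathfrak m$ is even or infinite, we finish by putting $R_j=0$ and $\eta_j=I$ for $j>2d+2$.

If $\mathfrak m$ is odd, let the above $\eta_j$ fix the last coordinate. Construct a second system of $2d+2$ terms in the same way from the single pair $\{{\mathfrak m}-1,{\mathfrak m}\}$, with automorphisms fixing all other coordinates. Add the two identities. In both systems the first automorphism is $I$, so the two first terms merge into one function $R_1$, which has the required lower bound. This leaves $4d+3$ terms. $\Box$

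\textbf{Theorem 3.} \textit{Let $X$ be a second countable locally compact Abelian group.}

$(a)$ \textit{$S_n(X)\subset\Gamma_{2\lfloor n/2\rfloor}(X)$ for all $n\ge2$.}

$(b)$ \textit{$S_3(X)=\Gamma_2(X)$, and this is the set of all divisors of Gaussian distributions on $X$.}

$(c)$ \textit{If $X$ does not contain $\mathbb{T}^2$, then $S_n(X)=\Gamma_2(X)$ for all $n\ge3$.}

$(d)$ \textit{If $X$ contains $\mathbb{T}^2$, then $\Gamma_d(X)\subset S_{4d+4}(X)$ for all even $d\ge2$. Consequently
$$\bigcup_nS_n(X)=\bigcup_d\Gamma_d(X),$$
and no single $S_n(X)$ exhausts this union.}

\textbf{Proof.} \textbf{1.} We prove $(a)$. Put $d=2\lfloor n/2\rfloor$. For a solution, $\mu_1$ satisfies (\ref{G1}) by Proposition 1, and $\psi_1(k)\le P(0,k)$. By Lemma 2, $P(0,k)$ is a sum of monomials of degrees between $1$ and $d$. For each $i$ only finitely many of them involve no variables other than $k_1,\dots,k_i$. Let $w_i\ge1$ bound the absolute values of the coefficients of these monomials. For $k\ne0$ put $s=\sum_iw_i|k_i|\ge1$. Then, by convexity in the last step,
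$$P(0,k)\le s+s^2+\dots+s^d\le d\,s^d\le d\sum_i2^{-i}(2^iw_i)^dk_i^d.$$
So (\ref{G2}) holds.

\textbf{2.} Let $\mu\in\Gamma_d(X)$, with $\varphi$ and $a_i$ as in (\ref{G1}) and (\ref{G2}). Let $R$ be an even real function on $\Lambda$ such that
\begin{equation}\label{big}
R(0)=0,\qquad R(k)\ge\sum_i(2a_i+3i)k_i^d.
\end{equation}
We show that there is a distribution $\mu'$ with
\begin{equation}\label{compl}
\hat\mu(h,k)\hat\mu'(h,k)=\exp\{-2\varphi(h)-R(k)\}.
\end{equation}
Put $g(k)=e^{-R(k)}\hat\mu(0,k)^{-2}$. We have
$$\sum_{k\in\Lambda}|g(k)|\le\sum_{k\in\Lambda}\exp\Big\{-3\sum_ii|k_i|\Big\}\le\prod_{i=1}^\infty\Big(1+\frac2{e^{3i}-1}\Big)<2.$$
Hence $g$ satisfies (\ref{crit}). So $\hat\mu'(h,k)=\hat\mu(-h,k)g(k)$ is a product of two characteristic functions on $Y$, and it defines a distribution $\mu'$. By (\ref{G1}),
$$\hat\mu(h,k)\hat\mu(-h,k)=\hat\mu(0,k)^2e^{-2\varphi(h)},$$
which gives (\ref{compl}).

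\textbf{3.} We prove $(b)$ and $(c)$. If $\mu\in\Gamma_2(X)$, take $R(k)=\sum_i(2a_i+3i)k_i^2$ in step 2. Then $\mu*\mu'$ is Gaussian. Next, let $\mu*\mu'=\gamma$ be any Gaussian distribution, and let $\xi_1,\xi_2,\xi_3$ be independent with distributions $\mu,\mu',\gamma$. Their characteristic functions do not vanish, and the forms $\xi_1+\xi_2+\xi_3$ and $\xi_1+\xi_2-\xi_3$ are independent. Thus $\mu\in S_3(X)$. Finally, $S_3(X)\subset\Gamma_2(X)$ by $(a)$. This proves $(b)$.

If $X$ does not contain $\mathbb{T}^2$, then for every solution the distribution $\mu_1*\dots*\mu_n$ of $L_1$ is Gaussian, by Theorem A or Theorem 1. So $(c)$ follows from $(b)$.

\textbf{4.} We prove $(d)$. Let $\mu\in\Gamma_d(X)$. By Lemma 7, choose $\eta_j$ and $R_j$, $j\le N=4d+3$, so that $R_1$ satisfies (\ref{big}). The function $R_1$ is even, because $e^{-R_1}$ is a real characteristic function. Define distributions $\nu_j$ on $X$ and automorphisms of $Y$ by
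$$\hat\nu_j(h,k)=e^{-2\varphi(h)-R_j(k)}\quad(j=1,2),\qquad\hat\nu_j(h,k)=e^{-R_j(k)}\quad(j\ge3),$$
$$\varepsilon_2(h,k)=(-h,\eta_2k),\qquad\varepsilon_j(h,k)=(h,\eta_jk)\quad(j\ne2).$$
Since $\varphi$ is a quadratic form and (\ref{R}) holds, $(\nu_1,\dots,\nu_N)$ is a solution. By step 2, $\nu_1=\mu*\mu'$. Hence $(\mu,\mu',\nu_2,\dots,\nu_N)$ is a solution for the automorphisms $\varepsilon_1,\varepsilon_1,\varepsilon_2,\dots,\varepsilon_N$, and $\mu\in S_{4d+4}(X)$.

Together with $(a)$ this gives the equality of the two unions. For even $d\ge4$, the distribution with characteristic function $\exp\{-3k_1^d\}$ belongs to $\Gamma_d(X)$ but not to $\Gamma_{d-2}(X)$. By $(a)$ it does not belong to $S_n(X)$ for $n<d$. $\Box$

\textbf{Corollary 2.} \textit{The independence of $L_1$ and $L_2$ in Problem 1 implies that $L_1$ and $L_2$ are Gaussian, for every $n$ and all coefficients, if and only if $X$ does not contain $\mathbb{T}^2$.}

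\textbf{Proof.} The sufficiency follows from Theorems A and 1. If $X$ contains $\mathbb{T}^2$, Theorem 3$(d)$ gives a solution with $\mu_1\in\Gamma_4(X)\setminus\Gamma_2(X)$. The distribution of $L_1$ has the divisor $\mu_1$, so it is not Gaussian by Theorem 3$(b)$. $\Box$

\textbf{Remark 5.} Feldman proved that all divisors of Gaussian distributions on $X$ are Gaussian exactly when $X$ does not contain $\mathbb{T}$ (\cite{Fe77}, see also \cite[\S4]{Fe08}). Theorem 3$(b)$ describes these divisors on the remaining groups.

\textbf{Remark 6.} Let $X$ contain $\mathbb{T}^2$ and let $d\ge4$ be even. By Theorem 3, the least $n$ with $\Gamma_d(X)\subset S_n(X)$ lies between $d$ and $4d+4$. We do not know its exact value.

\end{document}
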